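# REFRESHING STALE COMPARISONS: A SQUARE-ROOT-LOGARITHM LAW FOR POLICY ITERATION WITH RANDOM REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action comparisons made under one completion policy can reverse when that policy improves. The direct remedy is to act greedily, recompute the comparisons, and repeat. With exact mean returns this is Howard's policy iteration, which can need linearly many rounds at a fixed discount and exponentially many in general. We study how many rounds it needs when rewards are random.

Fix a discount $\gamma<1$ and the number of actions $A$. For arbitrary transitions on $n$ states and independent bounded rewards of bounded density, every start reaches the optimal policy in $O(\sqrt{\log n})$ rounds with high probability. On sparse random MDPs with Gaussian rewards, a start chosen in advance takes $(1+o(1))\sqrt{2\ln n/\ln(1/(\gamma w))}$ rounds, where $w$ is the largest possible transition weight.

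We also treat undiscounted history trees with Gaussian rewards, a uniform start, and $b\ge\min\{10A,200\ln A\}$ equally likely responses per action. There the same law holds with $\gamma w=1/b$. The expected comparison error after $k$ rounds is at most $Ce^{-ck^2}$ at every horizon, although the initial value error grows linearly with the horizon.

## 1 INTRODUCTION

A recommender can compare two items by trying each from the same prefix and letting a fixed policy finish the session. COMPASS (Anonymous, 2027) collects such completions once, and its experiments suggest that the comparisons stay useful after the returns have gone stale. It also shows that improvement can reverse a comparison, and leaves refreshing to future work.

How many refreshes are needed? The cleanest version of this question removes estimation error: compute every comparison exactly, make the greedy policy the new completion policy, and repeat. This is policy iteration (Howard, 1960). It usually stops after a handful of rounds, which its worst-case theory does not explain.

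Suppose one state uses an action that loses 1. A predecessor whose best action reaches that state with probability $1/2$ undervalues the action by $\rho=\gamma/2$. It is misled only if another action lies within $\rho$ of the best. It then loses at most $\rho$, so in the next round it can mislead its own predecessor only across a gap of $\rho^2$. With random rewards, a gap below $t$ has probability of order $t$. An error therefore survives $k$ rounds with probability about $\rho^{1+2+\cdots+k}$. Among $n$ possible sources, the longest survivor should last $\sqrt{2\ln n/\ln(1/\rho)}$ rounds.

This calculation ignores several difficulties. Errors from different states add up, cycles can reuse one near tie, and the policies depend on the rewards whose randomness we want to use. Without discounting, value errors also accumulate over the whole horizon.

We show that the calculation is nevertheless right in three settings. Its order bounds every transition structure at a fixed discount, given independent bounded rewards of bounded density (Theorem 1). Its constant is exact on sparse random MDPs with Gaussian rewards and a fixed discount (Theorem 2). It is also exact on undiscounted Gaussian history trees with enough responses per action, where the comparison error has a bound independent of the horizon (Theorem 3).

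## 2 RELATED WORK

**Reusing comparisons.** COMPASS expresses the change in an action gap through unequal continuation gains, and gives a margin condition under which an ordering survives. Our Eq. (2) is this identity with the optimal policy as target. Yang & Huang (2026) use an empirically calibrated rule to reuse, correct, or refresh comparisons after one policy update, and leave repeated updates open. Laidlaw et al. (2023) observe that acting greedily on the random policy's values is optimal in many benchmarks.

**Complexity of policy iteration.** Howard's rule can take exponentially many rounds (Fearnley, 2010), including for discounts close to one (Hollanders et al., 2012). At a fixed discount it takes $O(nA)$ rounds (Scherrer, 2016), improving bounds of Ye (2011) and Hansen et al. (2013). A simple corridor shows that order $n$ rounds can be necessary. Puterman & Brumelle (1979) identify the algorithm with Newton's method, which might suggest $\log\log n$ rounds on typical instances. Our lower bounds rule this out in the models studied here.

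**Random instances and action gaps.** Christ & Yannakakis (2023) prove superpolynomial lower bounds that survive small perturbations, on instances without a fixed discount. Loff & Skomra (2024) give a polynomial smoothed bound for a policy-iteration variant on deterministic games. Farahmand (2011) shows that rare near ties make greedy policies more accurate than their values.

We control near ties with the isolation argument of Mulmuley et al. (1987), in the continuous form used by Beier & Vöcking (2006). Isolation and discounting together give $O(\log n)$ rounds immediately. We know of no earlier sublogarithmic bound for general transitions, and no sharp average-case count for Howard's rule.

## 3 PROBLEM SETUP

An MDP has $n$ states and $A\ge2$ actions at each nonterminal state. Action $a$ has reward $r(s,a)$ and transition operator $P_a$, and $P_\pi$ is the transition operator of a policy $\pi$. Rewards are drawn once and then form part of the instance.

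Write $V^*,Q^*$ for the optimal values, $\pi^*$ for the optimal policy, and $P_*=P_{\pi^*}$. The *gap* of a pair is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. In all our models, $\pi^*$ is almost surely unique.

**Sparse random MDPs.** Fix $A$, an integer $b\ge1$, a discount $\gamma\in(0,1)$, and a law on probability vectors $w_1\ge\cdots\ge w_b$. Each state–action pair independently draws $b$ uniform successors with replacement, a vector of weights for them, and an $N(0,1)$ reward. Let $w=\operatorname{ess\,sup}w_1$. Equal weights give $w=1/b$. Uniform spacings, as in Garnet-type benchmarks (Archibald et al., 1995), give $w=1$.

**Random history trees.** Here the state is the full interaction history, as in COMPASS, and $\gamma=1$. The root has height $H$. At a node of positive height, each action has an independent $N(0,1)$ reward and its own $b$ equally likely children. Leaves have height zero and value zero. Thus $w=1/b$ and $\ln n=H\ln(Ab)+O(1)$.

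## 4 METHOD

### 4.1 The refresh loop

The initial completion policy $\pi_0$ may be randomized. Let $V_k,Q_k$ be the exact values of $\pi_k$, and choose $\pi_{k+1}(s)\in\arg\max_aQ_k(s,a)$ at every state. Let $T$ be the first $k$ with $\pi_k=\pi^*$.

Define the value error $E_k=V^*-V_k$ and the local loss $\ell_k(s)=\mathbb E_{a\sim\pi_k(s)}\Delta(s,a)$. A state is *wrong at round $k$* if $\ell_k(s)>0$. The Bellman equations and policy improvement give

$$E_k=\ell_k+\gamma P_{\pi_k}E_k,\qquad 0\le\ell_k\le E_k,\qquad E_{k+1}\le\min\{E_k,\ \gamma P_*E_k\},\tag{1}$$

and

$$Q_k(s,a)=V^*(s)-\Delta(s,a)-\gamma P_aE_k(s),\qquad \ell_{k+1}\le\gamma(P_*-P_{\pi_{k+1}})E_k.\tag{2}$$

### 4.2 Tracing an error to its sources

A state is wrong at round $k+1$ only if some state it can reach was wrong at round $k$. Following these causes produces a chain of near ties.

Our upper bounds first control the size of a loss at each round, and then count chains whose gaps are that small. The count involves only the optimal gaps, so it holds however the run depends on the rewards. Our lower bounds find one such chain in the instance.

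## 5 THEORETICAL ANALYSIS

We treat arbitrary transitions, sparse random transitions, and undiscounted histories in turn. Appendix A contains all proofs.

### 5.1 What random rewards guarantee for arbitrary transitions

**Theorem 1 (Sublogarithmic convergence).** *Fix any transitions and $\gamma\in(0,1)$, and put $h=1/(1-\gamma)$. Suppose the rewards are independent with densities at most $\phi$. For $\delta\in(0,1)$ and $R>0$, with probability at least $1-\delta-\Pr(\max_{s,a}|r(s,a)|>R)$, every start satisfies*

$$T\le Ch\ln\big(2hA(1+R\phi)\big)+Ch^{3/2}\sqrt{\ln(2h)\,\ln A\,\ln(2n/\delta)},$$

*where $C$ is a universal constant.*

The rewards need not share a distribution, so the theorem covers adversarial rewards with independent noise added. The start may be chosen after the rewards are seen. For fixed $\gamma,A,R,\phi$, the bound is $O(\sqrt{\log(n/\delta)})$.

### 5.2 The exact count on sparse random MDPs

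For either random model, define

$$\rho=\gamma w,\qquad k_*=\sqrt{\frac{2\ln n}{\ln(1/\rho)}}.$$

**Theorem 2 (The square-root-logarithm law).** *Consider sparse random MDPs with $A,b,\gamma$ and the weight law fixed, and let $n\to\infty$.*

*(a) With probability tending to one, every start satisfies $T\le k_*+O(k_*^{2/3})$.*

*(b) For any start chosen independently of the instance, $T/k_*\to1$ in probability.*

The order $\sqrt{\log n}$ in Theorem 1 therefore cannot be improved. The leading term does not depend on the number of actions. With equal weights it is $\sqrt{2\ln n/\ln(b/\gamma)}$.

### 5.3 When comparisons outlast values

For equal weights and $b\ge2$, this expression stays finite at $\gamma=1$. The next result shows that random responses can take the place of discounting. Define the comparison error

$$D_k(s)=\max_{a,a'}\big|\big(Q_k(s,a)-Q_k(s,a')\big)-\big(Q^*(s,a)-Q^*(s,a')\big)\big|.$$

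**Theorem 3 (Horizon-free comparisons).** *Consider a random history tree with $b\ge\min\{10A,200\ln A\}$, and let $\pi_0$ be uniform over actions. There are $C,c>0$, depending only on $A$ and $b$, with the following properties.*

*(a) For every $H$, every $k\ge0$, and every node $s$ of height $u\ge1$,*

$$\mathbb E D_k(s)\le Ce^{-ck^2},\qquad \Pr\big(\pi_{k+1}(s)\ne\pi^*(s)\big)\le Ce^{-ck^2},\qquad \mathbb E E_k(s)\le Cue^{-ck^2}.$$

*The initial value error satisfies $\mathbb E E_0(s)\ge u/2$.*

*(b) For $k\ge1$, a node of height $k+1$ is wrong at round $k$ with probability at least $e^{-Ck^2}$.*

*(c) As $H\to\infty$, $T/k_*\to1$ in probability, where $k_*\sim\sqrt{2H\log_b(Ab)}$.*

Part (a) proves the principle proposed by COMPASS in this model. The initial returns miss the optimal values by order $H$, while their comparisons have bounded expected error. For $\varepsilon\le1/2$, a given decision is correct with probability $1-\varepsilon$ after $O(\sqrt{\log(1/\varepsilon)})$ refreshes, at every horizon. The expected loss over a whole session falls below $\varepsilon$ after $O(\sqrt{\log(H/\varepsilon)})$ refreshes. Part (b) shows that the exponent $k^2$ is the best possible in a bound covering all nodes.

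## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

**Conclusion.** With independent random rewards, a stale comparison survives repeated refreshing only through a chain of ever closer ties. In both random models, the probability of this chain determines the number of rounds of policy iteration to first order.

**Limitations.** We analyze exact mean completions and greedy updates. The results do not cover estimated scores, Best-of-$K$ statistics, or the auxiliary TD objective of COMPASS. Independence of rewards across state–action pairs is essential to the proofs. Theorems 1 and 2 are not uniform as $\gamma\to1$, and Theorem 1 gives only $O(\log n)$ rounds for polynomially small noise. Theorem 3 needs the stated number of responses.

**Future work.** Two cases remain open: stationary sparse MDPs whose discount tends to one with $n$, and undiscounted trees with as few as two responses per action.

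## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond standard facts, Appendix A uses one cited moment inequality, stated where it is needed.

## A THEORY DETAILS

Appendix A.1 gives two basic lemmas, and Appendix A.2 proves Theorem 1. Appendices A.3 and A.4 prove the upper bounds for the two random models. Appendix A.5 proves their lower bounds.

From Appendix A.3 on, $C,c>0$ may change between occurrences. They depend on the fixed model parameters, but not on $n$, $H$, or $k$. "With high probability" means with probability tending to one.

### A.1 Near ties and error paths

**Lemma 1 (Near ties).** *Fix the transitions, and let the rewards be independent with densities at most $\phi$. Almost surely each state has one optimal action. For distinct pairs $e_1,\dots,e_m$ and numbers $t_i\ge0$,*

$$\Pr\big(0<\Delta(e_i)\le t_i\text{ for all }i\big)\le\prod_{i=1}^m\phi t_i.$$

*Proof.* The event is empty if the pairs exhaust the actions of some state. Otherwise delete them, and let $V'$ be the resulting optimal value. It does not depend on their rewards. On the event, $V'=V^*$. Hence the reward of $e_i=(s,a)$ lies within $t_i$ below $V'(s)-\gamma P_aV'(s)$. Conditioning on the other rewards gives the bound.

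If two actions are optimal at one state, deleting one leaves $V^*$ unchanged. Its reward then equals a quantity independent of it, which has probability zero. ∎

A *path* is a sequence of states, each a possible successor of the previous one. It *carries a $k$-chain* if it has positions $i_k<\cdots<i_1$ such that the state at position $i_j$ is wrong at round $j$, for every $1\le j\le k$.

**Lemma 2 (Error paths).** *Let $k\ge1$. If no path of $L$ states starting at $s$ carries a $k$-chain, then $E_k(s)\le\gamma^L\max_yE_0(y)$, where $y$ ranges over states reachable from $s$ in exactly $L$ steps.*

*Proof.* Follow $\pi^*$ from $y_0=s$ with a counter $j_0=k$. Decrease the counter by one when $y_t$ is wrong at round $j_t$. By assumption it stays positive for $L$ steps.

By Eq. (1), $E_j=\gamma P_*E_j$ at a state that is not wrong at round $j$, and $E_j\le\gamma P_*E_{j-1}$ everywhere. Thus $\gamma^tE_{j_t}(y_t)$ is a submartingale. Finally, $E_{j_L}\le E_0$. ∎

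### A.2 Arbitrary transitions

A path may visit the same near tie many times. To obtain distinct pairs, we extract a chain whose gaps strictly increase. Put

$$p=2h\ln A\ge1,\qquad B=\lceil2h\ln(6h)\rceil.$$

Blocks of order $h\ln h$ also appear in the elimination arguments of Hansen et al. (2013) and Scherrer (2016).

**Lemma 3 (Chains of distinct ties).** *Under the assumptions of Theorem 1, fix $M>0$ and an integer $m\ge1$. There are random variables $W(s)\ge0$, determined by the instance, with*

$$\mathbb EW(s)\le(A\phi M)^{m+1}\gamma^{Bm(m+1)/2}.$$

*In every run, if $k\ge1$ and $\|E_k\|_\infty\le M$, then $\ell_{k+mB}(s)^p\le M^pW(s)$ for all $s$.*

*Proof.* Let $\bar P=A^{-1}\sum_aP_a$, so that $P_\pi\le A\bar P$ entrywise for every $\pi$. Put $g=e^{-1/(2h)}\ge\gamma A^{1/p}$. Equation (1) and Jensen's inequality give

$$\ell_{k+B}\le\sum_{t\ge B}\gamma^tP_*^BP_{\pi_k}^{t-B}\ell_k\le\sum_{t\ge B}g^t\big(\bar P^t\ell_k^p\big)^{1/p}.$$

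Since $1-g\ge1/(3h)$, we have $\sum_{t\ge B}g^t\le1/2$. Let $\Gamma$ be the average of the matrices $\bar P^t$, $t\ge B$, with weights proportional to $g^t$. It is stochastic and does not depend on the rewards. A second use of Jensen's inequality gives $2^p\ell_{k+B}^p\le\Gamma\ell_k^p$.

At $s$, the states with $\ell_k(x)\le\ell_{k+B}(s)$ contribute at most $\ell_{k+B}(s)^p$ to the right side. Since $2^p-1\ge1$,

$$\ell_{k+B}(s)^p\le\sum_x\Gamma(s,x)\,\ell_k(x)^p\,\mathbf 1\{\ell_k(x)>\ell_{k+B}(s)\}.\tag{3}$$

Define

$$W(s)=\sum\ \prod_{j=1}^m\Gamma(x_j,x_{j-1})\prod_{j=0}^m\mathbf 1\{0<\Delta(x_j,a_j)\le M\gamma^{Bj}\},$$

where the sum is over sequences of distinct pairs $(x_0,a_0),\dots,(x_m,a_m)$ with $x_m=s$. Lemma 1 gives the expectation bound.

Suppose $\ell_{k+mB}(s)>0$, and apply Eq. (3) $m$ times. In each surviving term, the pairs $(x_j,\pi_{k+jB}(x_j))$ have strictly ordered positive gaps, so they are distinct. Their gaps are at most $M\gamma^{Bj}$ by Eq. (1). The final factor $\ell_k(x_0)^p$ is at most $M^p$. ∎

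**Proof of Theorem 1.** Set $M=1/(A\phi)$. If all rewards lie in $[-R,R]$, then $\|E_0\|_\infty\le2hR$ for every start. Hence $\|E_k\|_\infty\le M$ at $k=\lceil h\ln(2+2hRA\phi)\rceil$. Take

$$m=\left\lceil\sqrt{2(p+1)h\ln(2n/\delta)/B}\right\rceil.$$

Then $\mathbb EW(s)\le(\delta/(2n))^{p+1}$. With probability at least $1-\delta/2$, all $W(s)$ are below $(\delta/(2n))^p$, so $\ell_{k+mB}<\delta/(2nA\phi)$ everywhere.

By Lemma 1, a positive gap this small exists with probability at most $\delta/2$. Outside these failure events, $T\le k+mB$. Substituting $p$ and $B$ gives the theorem. ∎

### A.3 The upper bound on sparse random MDPs

We prove Theorem 2(a). Every event below depends only on the instance, so the argument covers all starts at once. We apply Lemmas 1 and 3 conditionally on the transitions, with $\phi=1$.

Note that $\ln n=\Theta(k_*^2)$. With high probability the event

$$\mathcal G=\Big\{\max_{s,a}|r(s,a)|\le2\sqrt{\ln n}\Big\}$$

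holds, and then $\|E_0\|_\infty\le Ck_*$.

**Local structure.** Put $L_0=\lceil k_*^{3/2}\rceil$ and explore all successors of $s$ to depth $L_0$. This reveals at most $v=2(Ab)^{L_0}=n^{o(1)}$ states and at most $v$ edges. Call an edge a *collision* if its endpoint was seen earlier in the exploration.

The probabilities of at least one and at least two collisions are at most $v^2/n$ and $v^4/n^2$. So, with high probability, every exploration has at most one collision, and at most $v^3$ states have one. Call these states *exceptional*.

In a rooted directed tree with one extra edge, a walk from the root to a given vertex is determined by how often it uses that edge. Different positive counts give different lengths. Hence at most two such walks have any given length, and

$$P_*^t(s,x)\le2w^t\qquad(t\le L_0).\tag{4}$$

**The size of a loss.** Put $i=\lceil k_*^{2/3}\rceil$ and $L=\Lambda i$, where the fixed integer $\Lambda\ge1$ satisfies $\gamma^\Lambda\le\rho$. At most $v_L=2A(Ab)^L$ pairs lie within $L$ steps of a state. Let $Z$ be the set of states having a gap in $(0,\tau]$, where $\tau=e^{-2}/v_L$.

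By Lemma 1, a given neighborhood contains $\lceil\ln n\rceil$ states of $Z$ with probability at most $(v_L\tau)^{\lceil\ln n\rceil}\le n^{-2}$. With high probability none does.

After $O(i)$ rounds, $\|E_k\|_\infty\le\tau$, so every wrong state lies in $Z$. Then $E_k\le\|E_k\|_\infty\mathbf 1_Z+\gamma P_*E_k$. Iterating and using Eqs. (1) and (4),

$$E_{k+i}\le\|E_k\|_\infty\sum_{t\ge i}(\gamma P_*)^t\mathbf 1_Z\le\|E_k\|_\infty\Big(2\lceil\ln n\rceil\sum_{t=i}^L\rho^t+h\gamma^L\Big)\le Ck_*^2\rho^i\|E_k\|_\infty.$$

There are $O(k_*^{1/3})$ such blocks before round $2k_*$. Therefore

$$\|E_k\|_\infty\le M_k:=\rho^k\exp(Ck_*^{2/3})\qquad(0\le k\le2k_*).$$

**Counting chains.** A path of $L_0$ states from a nonexceptional state has no repeated state. If it carries a $k$-chain with $k\le2k_*$, there are $k$ distinct pairs on it with gaps in $(0,M_1],\dots,(0,M_k]$.

Sum Lemma 1 over the starting state, the path, the positions, and the actions. The probability that such pairs exist is at most

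$$n(2Ab)^{L_0}A^k\prod_{j=1}^kM_j\le n\rho^{k^2/2}\exp(Ck_*^{5/3}).$$

Since $n\rho^{k_*^2/2}=1$, this tends to zero at $k=k_1:=\lceil k_*+C_1k_*^{2/3}\rceil$ when $C_1$ is large. Lemma 2 then shows that every nonexceptional state satisfies

$$E_k(s)\le M':=Ck_*\gamma^{L_0}=\exp\big(-\Theta(k_*^{3/2})\big)\qquad(k\ge k_1).$$

**Exceptional states.** We have $\|E_{k_0}\|_\infty\le1/A$ for some $1\le k_0=O(\ln k_*)$. Apply Lemma 3 with $M=1/A$ and $m=\lceil k_1/B\rceil$. It gives $\mathbb EW(s)\le e^{-ck_*^2}$.

The probability that $W(s)>(M')^p$ at some exceptional state is at most $v^3(M')^{-p}e^{-ck_*^2}=o(1)$. Thus every loss is at most $M'$ at round $k_2=k_0+mB=k_1+O(\ln k_*)$. It follows that $\|E_{k_2}\|_\infty\le hM'$.

**Termination.** Apply Lemma 3 again with $M=hM'$ and $m=\lceil C_2\sqrt{k_*}\rceil$. For large $C_2$, $\mathbb EW(s)\le n^{-2p-2}$. With high probability all losses at round $k_2+mB$ are therefore below $n^{-2}$.

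By Lemma 1, with high probability no positive gap is that small. Hence $T\le k_2+mB=k_*+O(k_*^{2/3})$. ∎

### A.4 Centered errors on history trees

A *subtree function* assigns to each node a fixed function of the rewards in its subtree, the same function at all nodes of one height, and vanishes at leaves. Its values at distinct nodes of equal height are independent and identically distributed. All policies and values used here depend on the instance in this way, and all their moments are finite.

Write $F^\circ=F-\mathbb EF$, and let $\|F\|_q$ be the maximum over heights of the $L^q$ norm. Define

$$XF=\max_a|P_aF^\circ|,\qquad X_k=XE_k.$$

By Eq. (2), $D_k\le2X_k$ and $\ell_{k+1}\le2X_k$.

**Averaging inequalities.** For independent centered variables and $p\ge2$, Rio (2009) gives $\|\sum_j\xi_j\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2$. Also, centering increases an $L^p$ norm by at most $c_p$, where $c_2=1$ and $c_p=2$ otherwise. Bounding a maximum of $p$th powers by their sum gives

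$$c_p\|XF\|_p\le\theta\|F^\circ\|_p,\qquad\theta=c_pA^{1/p}\sqrt{(p-1)/b}.\tag{5}$$

In this subsection, take $p=2$ if $b\ge10A$. Otherwise $A\ge3$ and $b\ge200\ln A$, and we take $p=2\ln A$. Then $\theta^2$ is at most $1/10$ or $8e/200$, respectively. In both cases $\theta<1/3$.

We also need a Rosenthal-type bound for high moments. Let $S$ be a sum of $m$ independent copies of $Z\ge0$, and let $q>1$. Splitting according to whether $y\le(q-1)z$ gives

$$(z+y)^{q-1}\le(qz)^{q-1}+ey^{q-1}\qquad(y,z\ge0).$$

Applying this to $\mathbb ES^q=m\,\mathbb E[Z_1S^{q-1}]$ yields

$$\|S\|_q^q\le q^qm\|Z\|_q^q+em\|Z\|_1\|S\|_q^{q-1}.$$

Hence $\|S\|_q\le em\|Z\|_1+qm^{1/q}\|Z\|_q$.

For a nonnegative subtree function $Z$, the value $P_\pi^iZ$ is at most $b^{-i}$ times the sum of $Z$ over all $(Ab)^i$ descendants at depth $i$. For $i\le q$ this gives the first bound in

$$\|P_\pi^iZ\|_q\le eA^i\|Z\|_1+qAb\,b^{-i}\|Z\|_q,\qquad\|P_\pi^iZ\|_q\le A\|Z\|_q.\tag{6}$$

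The second follows by iterating $(P_\pi Z)^q\le\sum_aP_aZ^q$.

**Lemma 4 (Centered evaluation).** *Suppose $F=g+P_\pi F$, where $F$, $g$, and $\pi$ are subtree functions.*

*(i) We have $\|F^\circ\|_p\le3\|g\|_p$ and $\|XF\|_p\le\frac{\theta}{1-\theta}\|g\|_p$. The means of $F$ at consecutive heights differ by at most $2\|g\|_p$.*

*(ii) There is $q_0=q_0(A,b)$ such that $\|(F^\circ)_+\|_q\le q^C(\|g_+\|_q+\|g\|_p)$ for $q\ge q_0$.*

*Proof.* Let $d$ be the mean of $F$ at the current height minus its mean one level lower. Then $F^\circ+d=g+P_\pi F^\circ$. Thus $d$ is the mean of the right side and $F^\circ$ is its centered version.

Equation (5) gives $\|F^\circ\|_p\le c_p\|g\|_p+\theta\|F^\circ\|_p$. This proves the first two bounds in (i). The third follows from $|d|\le\|g\|_p+\|XF\|_p$.

For (ii), iterate $(F^\circ)_+\le g_++|d|+P_\pi(F^\circ)_+$ a total of $i=\lceil\log_b(2qAb)\rceil$ times. For large $q$ we have $i\le q$, so Eq. (6) gives

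$$\|(F^\circ)_+\|_q\le iA\big(\|g_+\|_q+2\|g\|_p\big)+3eA^i\|g\|_p+\tfrac12\|(F^\circ)_+\|_q.$$

Finally, $A^i\le q^C$. ∎

**Initial contraction.** Apply Lemma 4 to $\pm V^*$, and note that $\max_a\Delta\le2\max_a|r|+2XV^*$. This gives $\|\ell_k\|_p\le C$ and $\|\ell_k\|_q\le q^C$ for all $k$. Applying the lemma to $\pm E_k$ then gives $\|E_k^\circ\|_q\le q^C$.

Put $\varepsilon_k=\|\ell_k\|_p$ and $\lambda=2\theta/(1-\theta)<1$. Part (i) gives

$$\varepsilon_{k+1}\le2\|X_k\|_p\le\lambda\varepsilon_k.\tag{7}$$

**Lemma 5 (High moments of the error).** *For $q\ge q_0$, $j\ge0$, and $0\le i\le q$,*

$$\|X_{j+i}\|_q\le q^C\big(b^{-i}+A^i\varepsilon_j\big).$$

*Proof.* Lemma 4(ii), applied to $-E_k$, bounds the negative part of $E_k^\circ$ by $q^C\varepsilon_k$ in $\|\cdot\|_q$.

Next let $F=E_{k+1}-E_k$. Then $F=g+P_{\pi_{k+1}}F$ with $g=V_k-\max_aQ_k\le0$. By Eq. (2), $|g|\le\ell_k+2X_k$, so $\|g\|_p\le2\varepsilon_k$. Lemma 4(ii) gives $\|(F^\circ)_+\|_q\le q^C\varepsilon_k$.

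Equations (1) and (2) imply $E_{k+1}\le P_*E_k+P_{\pi_{k+1}}F$. Subtract the mean of $E_{k+1}$ one level lower and use Lemma 4(i). This yields

$$(E_{k+1}^\circ)_+\le P_*(E_k^\circ)_++Z_k,\qquad Z_k\ge0,\quad\|Z_k\|_q\le q^C\varepsilon_k.$$

Iterate from $k=j$ for $i$ rounds. The first bound in Eq. (6) gives $\|P_*^i(E_j^\circ)_+\|_q\le3eA^i\varepsilon_j+q^Cb^{-i}$. The second bounds the sum of the remaining terms by $iAq^C\varepsilon_j$.

Combine the positive and negative parts, and use $\|XF\|_q\le A^{1/q}\|F^\circ\|_q$. ∎

**Proof of Theorem 3(a).** Condition on the subtrees of the children of $s$. This fixes $X_k(s)$ and leaves the rewards at $s$ independent Gaussians. If $s$ is wrong at round $k+1$, two of its optimal action values differ by at most $2X_k(s)$. This has conditional probability at most $A^2X_k(s)$. Hence

$$\Pr\big(\ell_{k+1}(s)>0\big)\le A^2\,\mathbb EX_k(s),\qquad\mathbb E\,\ell_{k+1}(s)^p\le2^pA^2\,\mathbb EX_k(s)^{p+1}.\tag{8}$$

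Fix a large target round $m$ and put $q=m^3$. Choose $\alpha\in(0,1)$ with $A^\alpha\lambda^{1-\alpha}<1$. For $m/2\le k<m$, apply Lemma 5 with $i=\lfloor\alpha k\rfloor$ and $j=k-i$. By Eq. (7), $\|X_k\|_q\le t:=e^{-cm}\le1/2$. Splitting at $2t$ gives

$$\mathbb EX_k^{p+1}\le2t\,\mathbb EX_k^p+2^{-q}.$$

Equations (7) and (8) now give $\varepsilon_{k+1}^p\le Ce^{-cm}\varepsilon_k^p+C2^{-m^3}$. Iterating over these rounds proves $\varepsilon_m\le Ce^{-cm^2}$. Enlarging $C$ covers small $m$.

The three upper bounds follow from $D_k\le2X_k$, Eq. (8), and the bound on consecutive means in Lemma 4(i).

Finally, $\mathbb EV_0=0$. The policy maximizing the immediate reward has mean value $u\,\mathbb E\max_ar(s,a)\ge u/\sqrt\pi$. Thus $\mathbb EE_0(s)\ge u/2$. ∎

**The upper bound in Theorem 3(c).** Here $H=\Theta(k_*^2)$. Choose $j=O(\sqrt{k_*})$ with $\varepsilon_j\le(Ab)^{-2k_*}$, and put $q=k_*^3$. Use Lemma 5 for $k>j$ and $\|\ell_k\|_q\le q^C$ otherwise. This gives

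$$\|\ell_k\|_q\le M_k:=b^{-k}\exp\big(C\sqrt{k_*}\big)\qquad(1\le k\le2k_*).$$

By Markov's inequality, $\ell_k\le2M_k$ at all nodes and all these rounds, except with probability $2k_*n2^{-q}=o(1)$.

If $T>k$, Lemma 2 shows that some root-to-leaf path carries a $k$-chain, because errors vanish at leaves. By Lemma 1, the required gaps exist with probability at most

$$n(HA)^k\prod_{i=1}^k2M_i\le nb^{-k^2/2}\exp(Ck_*^{3/2}).$$

This tends to zero at $k=\lceil k_*+C_1\sqrt{k_*}\rceil$ when $C_1$ is large. ∎

### A.5 A chain that keeps an error alive

One construction serves both models. In the sparse model, fix $w'\in(0,w)$. In the history model, take $w'=1/b$. Put $\sigma=\gamma w'$. Constants may now depend on $w'$.

**The construction.** Consider a part of the MDP that is a complete tree of depth at least $k+1$. Let $\hat V,\hat\Delta$ be its optimal values and gaps when its leaves are given value zero.

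Let $x_k$ be its root, and let $x_{j-1}$ be the first successor of $(x_j,1)$. Label the actions at $x_0$ so that $\pi_0(1\mid x_0)\le1/2$. The children of $x_{j+1}$ other than $x_j$ are *side nodes of level $j$*. The children of $x_0$ are side nodes of level $-1$.

We will verify the following for a constant $C_0$ and numbers $m_j$ with $|m_j-\gamma m_{j-1}|\le C_0$.

1. Each side node $y$ of level $j$ has an event $\mathcal B_y$, determined by its subtree and of probability at least $1/2$, on which $|\hat V(y)-m_j|\le C_0$.
2. For $j\ge0$, the event $\mathcal B_y$ implies $E_j(y)\le C_0(\sigma/2)^j$.
3. At $x_0,\dots,x_k$, we have $|\Delta-\hat\Delta|\le\sigma^k/k$.

In the sparse model, conditions 2 and 3 are required only on $\mathcal G$.

**Lemma 6 (A surviving error).** *Under these conditions, there is an event determined by the tree, of probability at least $\sigma^{k^2/2}e^{-Ck\ln(2k)}$, on which $x_k$ is wrong at round $k$. In the sparse model this conclusion also requires $\mathcal G$.*

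*Proof.* Set $t_j=\sigma^ju_j$, where

$$u_k=1,\qquad u_j=u_{j+1}+4/k+C_02^{-j}/\sigma.$$

Then $1\le u_j\le5+2C_0/\sigma$.

Require all the events $\mathcal B_y$. At each $x_j$, require $|r(x_j,1)|\le1$ and a first weight of at least $w'$ for action 1. These independent requirements have probability at least $e^{-Ck}$. Also require, for all $a\ge2$ and $1\le j\le k$,

$$\hat\Delta(x_0,a)\ge2t_0+1,\qquad\hat\Delta(x_j,a)\ge t_j+\sigma^j/k,\qquad\hat\Delta(x_j,2)\le t_j+2\sigma^j/k.$$

Reveal the remaining rewards from $x_0$ upward. While the requirements hold, action 1 is optimal in the tree. Hence $|\hat V(x_0)-m_0|\le1+2C_0$ and

$$|\hat V(x_j)-m_j|\le1+2C_0+\rho\,|\hat V(x_{j-1})-m_{j-1}|.$$

Since $\rho<1$, these quantities are bounded. Each remaining reward must therefore fall in an interval or half-line with bounded endpoints.

For action 2 at $x_j$, $j\ge1$, the interval has length $\sigma^j/k$ and probability at least $c\sigma^j/k$. Every other requirement has probability at least $c$. Multiplying gives the stated bound.

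By condition 3, action 1 is optimal at every $x_j$ in the full MDP, and $E_0(x_0)\ge t_0$. Suppose $E_j(x_j)\ge t_j$. Equation (2) gives

$$V^*(x_{j+1})-Q_j(x_{j+1},1)\ge\sigma t_j,$$

$$V^*(x_{j+1})-Q_j(x_{j+1},2)\le t_{j+1}+3\sigma^{j+1}/k+C_0(\sigma/2)^j<\sigma t_j.$$

Thus $\pi_{j+1}(x_{j+1})\ne1$, and $E_{j+1}(x_{j+1})\ge\ell_{j+1}(x_{j+1})\ge t_{j+1}$. Induction completes the proof. ∎

**History trees.** Use a subtree of height $k+1$, so that $\hat V=V^*$ and $\hat\Delta=\Delta$. Let $m_j$ be the mean of $V^*$ at height $j+1$. Lemma 4(i) bounds its increments and the fluctuations of $V^*$.

For a side node of level $j\ge0$, Theorem 3(a) gives $\mathbb EE_j(y)\le C(j+1)e^{-cj^2}\le C(\sigma/2)^j$. Markov's inequality verifies conditions 1 and 2. Lemma 6 proves Theorem 3(b).

There are at least $ne^{-Ck}$ independent subtrees of this height. Fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)k_*\rfloor$. Each subtree succeeds with probability at least $n^{-(1-\eta)^2-o(1)}$, so with high probability one does. Then $T>k$, which completes Theorem 3(c). ∎

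**Disjoint trees in the sparse model.** Take

$$k=\left\lfloor(1-\eta)\sqrt{2\ln n/\ln(1/\sigma)}\right\rfloor,$$

and fix an integer $\Lambda$ with $\gamma^\Lambda\le\sigma/4$. Choose a depth $L_1=O(k)$ such that

$$L_1/2\ge(\Lambda+2)k+1,\qquad4h\sqrt{\ln n}\,\gamma^{L_1/2}\le\sigma^k/k.$$

Put $v=2(Ab)^{L_1}$. Explore successively from $\lfloor n/(2v^2)\rfloor$ unseen states to depth $L_1$, abandoning an exploration when it meets any state seen before.

Each exploration succeeds with conditional probability at least $1/2$. With high probability we obtain $ne^{-O(k)}$ disjoint complete trees. Their weights and rewards are independent.

On $\mathcal G$, the choice of $L_1$ gives $|\Delta-\hat\Delta|\le\sigma^k/k$ throughout the upper half of each tree. This verifies condition 3. All nodes whose values or gaps we use below lie in that half.

**The side nodes.** Take $m_j=0$. For a side node $y$ of level $j$, first require that every reward of the tree at depth $t$ below $y$ has absolute value at most $C_1(t+1)$. For large $C_1$, a union bound gives this event probability at least $3/4$. It implies $|\hat V(y)|\le C$.

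Together with $\mathcal G$, it also gives $E_0(z)\le C(t+1)$ for nodes $z$ at depth $t$ below $y$. Since $E_i\le(\gamma P_*)^iE_0$,

$$E_i(z)\le Cj\gamma^i\qquad(1\le i\le j,\ t\le\Lambda j).$$

If such a node is wrong at round $i$, its second-smallest gap is at most $Cj\gamma^i$. Truncation changes this by at most $\sigma^k/k\le\gamma^i$. Almost surely, the node therefore has a tree gap $\hat\Delta$ in $(0,C_2j\gamma^i]$, for a constant $C_2$.

Consider paths of $\Lambda j$ nodes from $y$. By Lemma 1, the probability that one contains distinct nodes with such gaps for all $i=1,\dots,j$ is at most

$$(2Ab)^{\Lambda j}\prod_{i=1}^jAC_2j\gamma^i.$$

This is below $1/4$ once $j$ exceeds a constant $j_0$. For $j>j_0$, let $\mathcal B_y$ be the reward event together with the absence of such a path. Lemma 2 gives

$$E_j(y)\le C(\Lambda j+1)\gamma^{\Lambda j}\le C_0(\sigma/2)^j.$$

For $j\le j_0$, use the reward event alone, the bound $E_j\le E_0$, and a larger $C_0$. Conditions 1 and 2 follow.

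**Proof of Theorem 2(b).** By Lemma 6, each of the $ne^{-O(k)}$ trees independently contains the required event with probability at least $n^{-(1-\eta)^2-o(1)}$. With high probability one does and $\mathcal G$ holds, so $T>k$. Let $\eta\downarrow0$ and $w'\uparrow w$, and combine with part (a). ∎
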